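# Price Based Protocols for Fair Resource Allocation: A Short Proof of Convergence and Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Goel and Nazerzadeh on truncated price based protocols for $n$ agents with Leontief utilities. Suppose that one agent needs time at most $t_{\max}<\infty$ to stabilize while the others are frozen. Then the protocol reaches a unique equilibrium within time $2nt_{\max}$. This equilibrium is the same for all truncated protocols. It is a $(4\ln\rho+2)$-approximation to every symmetric, concave, non-decreasing welfare function that vanishes at zero, where $\rho\ge2$ bounds the dimensions of the instance and the spread of its coefficients. Existence, uniqueness and convergence all follow from one sequence of nested boxes. Fairness follows directly from the equilibrium equations. No centralized algorithm, prefix-sum duality or earlier result on majorization is needed.

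## 1 Introduction

A planner who divides resources among agents may not know which welfare function to optimize. Cho and Goel [3] showed that, for bandwidth allocation, local prices support an allocation that is approximately optimal for a whole class of welfare functions. Goel and Nazerzadeh [7] extended this to Leontief utilities and bounded the time that a broad family of protocols takes to find the allocation. This paper gives a simpler proof of their main result [7, Theorem 3].

### Problem description

There are $n$ agents and $m$ resources. Resource $j$ has capacity $c_j$. To obtain utility $x_i$, agent $i$ needs $a_{ij}x_i$ units of each resource $j$, where $a_{ij}\ge0$ and $S_i=\{j:a_{ij}>0\}$ is non-empty. The *congestion* of resource $j$ under an allocation $x\in\mathbb R^n_+$ is
$$\Lambda_j(x)=\frac1{c_j}\sum_i a_{ij}x_i,$$
and $x$ is *feasible* if every congestion is at most 1.

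As in [7], we normalize so that $\max a_{ij}=\min c_j=1$. Let $a_{\min}$ be the least positive coefficient, $c_{\max}$ the largest capacity, and
$$\rho=\max\{n,\ m,\ c_{\max},\ 1/a_{\min}\}.$$
Then $\rho\ge2$ unless $n=m=1$, in which case we set $\rho=2$.

**Definition 1.** A function $U:\mathbb R^n_+\to\mathbb R$ is *canonical* if it is symmetric, concave and non-decreasing, with $U(0)=0$. A feasible $x$ is *$\alpha$-fair* if $U(y)\le\alpha U(x)$ for every feasible $y$ and every canonical $U$.

**Price based protocols:** Each resource quotes a price to each of its users. Agent $i$ combines these into a total price $w_i$ and changes $x_i$ at a rate that depends only on $x_i$ and $w_i$. In a *truncated* protocol, defined in Section 2, the prices quoted to $i$ are computed as though no agent had more than $x_i$.

### Our Results

Theorem 5 proves all three parts of [7, Theorem 3]: convergence to a common unique equilibrium, $O(\log\rho)$-fairness, and convergence time $O(nt_{\max})$. It takes $t_{\max}$ to be finite, as [7] implicitly does. A remark after it treats agents that stabilize only in the limit. The proof rests on two observations.

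1. **Truncation collapses boxes.** Lower bounds on the other agents give an upper bound on an agent's stable utility, and vice versa. Iterating these bounds gives nested boxes, which lose a dimension every two steps. This replaces both the centralized algorithm of [7] and the phase-by-phase induction that compares a protocol with its output.

2. **Truncated prices are supergradients.** Cap the equilibrium at a level $s$. The truncated prices of the capped vector form a supergradient of $\sum_i\min\{x_i,s\}$ at that vector. This replaces the minimum-ratio quantities $\beta_k$ and the two results about them that [7] imports from [3] (Proposition 13 and Lemma 14 of [7]).

We use only one-variable integration and the existence of a supergradient of a concave function at an interior point. Section 3 recovers the $O(\gamma^{-1}n\log\rho)$ bound for the multiplicative protocol with rate $\gamma$.

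### Related Work

The closest work is [7], together with [3], on which its fairness analysis depends. We know of no other proof of the theorem. From these papers we keep the prices, the estimates in Lemma 1, the comparison with a frozen system, and the potential $\sum_j c_jl_j$. The count of two steps per agent is also in [7].

Truncation is the principle behind the serial cost sharing of Moulin and Shenker [11], who proved dominance solvability for the associated games. Heterogeneous versions were studied by Friedman and Moulin [5] and Friedman [4]. Trapping adaptive dynamics between iterated extreme responses is a standard method in game theory; see Milgrom and Roberts [10]. Lemma 2 applies these ideas to truncated prices, and the identity in (5) is the budget balance of the serial rule of [5].

Goel and Meyerson [6] based simultaneous optimization on majorization. Lemma 7 is a classical majorization criterion [8, 9], which we prove for completeness. Replacing sorted sums by threshold functions is also familiar in ordered optimization; see Chakrabarty and Swamy [2]. Recently, Banerjee, Deo-Campo Vuong and Kleinberg [1] used majorization to analyze water-filling for a different problem, online allocation over polymatroids.

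## 2 Truncated Protocols

We first study the equilibrium, which depends only on the prices, and then the dynamics. Vectors are compared coordinatewise, and $[u,v]=\{x:u\le x\le v\}$. For a number $s$, the vector $x\wedge s$ has coordinates $\min\{x_k,s\}$, and $(s,x_{-i})$ is $x$ with its $i$-th coordinate replaced by $s$.

### 2.1 The Equilibrium

Let $L=\ln(\rho^3/a_{\min})\le4\ln\rho$, and define
$$l_j(x)=\rho^{-3}e^{L\Lambda_j(x)},\qquad p_i(x)=\sum_j a_{ij}l_j(x),\qquad w_i(x)=p_i(x\wedge x_i).$$
Then $w_i$ is exactly the *truncated price* of [7], where $l_j$ is written $\mu^{\eta\Lambda_j-1}$ with $\mu=\rho^3$ and $\eta=L/\ln\mu$. An *equilibrium* is an allocation at which every $w_i$ equals 1.

The function $w_i$ is continuous and non-decreasing in $x$. As $x_i$ grows from 0, it increases strictly from at most $m/\rho^3<1$ to infinity. So there is a unique *stable point* $B_i(x)>0$ with
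$$w_i(B_i(x),x_{-i})=1.$$
The map $B=(B_1,\dots,B_n)$ reverses order: $x\le y$ implies $B(x)\ge B(y)$. Its fixed points are the equilibria.

**Lemma 1** (Feasibility). *If $w_i(x)=1$, then $x_i\ge\frac1{2n}$, and $\Lambda_j(x\wedge x_i)\le1$ for all $j\in S_i$. Every equilibrium is feasible.*

*Proof.* Since $\Lambda_j(x\wedge x_i)\le nx_i$, we have $1\le m\rho^{-3}e^{Lnx_i}\le\rho^{4nx_i-2}$, which gives the first bound. For $j\in S_i$,
$$1\ge a_{\min}\,l_j(x\wedge x_i)=e^{L(\Lambda_j(x\wedge x_i)-1)},$$
which gives the second. At an equilibrium, apply this to the user $i$ of resource $j$ with the largest utility, for whom $\Lambda_j(x\wedge x_i)=\Lambda_j(x)$. □

Let $X=[0,M]$, where $M_i=\max\{c_{\max},B_i(0)\}$. All values of $B$ lie in $X$, and $M_i\le c_{\max}/a_{\min}$ by Lemma 1. Define boxes $X_k=[u^k,v^k]$ by
$$u^0=0,\qquad v^0=M,\qquad u^{k+1}=B(v^k),\qquad v^{k+1}=B(u^k).$$

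**Lemma 2** (Collapse). *There is exactly one equilibrium $f$, and $X_{2n}=\{f\}$.*

*Proof.* The chain $u^k\le u^{k+1}\le v^{k+1}\le v^k$ holds for $k=0$, and applying $B$ to it gives the chain for $k+1$. So the boxes are non-empty and nested.

Call agent $i$ *free* in $X_k$ if $u_i^k<v_i^k$. If there are free agents, choose one that minimizes $s=u_i^{k+1}=B_i(v^k)$. The vectors $u^{k+1}$ and $v^k$ agree on the agents that are not free, and both are at least $s$ on those that are. Hence $u^{k+1}\wedge s=v^k\wedge s$, and so
$$w_i(s,u^{k+1}_{-i})=w_i(s,v^k_{-i})=1 .$$
This says that $v_i^{k+2}=s=u_i^{k+1}$, so $i$ is not free in $X_{k+2}$.

Therefore $X_{2n}$ is a single point $f$. It is an equilibrium because $\{B(f)\}=X_{2n+1}\subseteq X_{2n}$. Any equilibrium lies in $X_0$, and hence in every $X_k$, since $B(X_k)\subseteq X_{k+1}$. □

**Theorem 3.** *The equilibrium $f$ is $(L+2)$-fair.*

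The proof is in Appendix B.

### 2.2 Properties

A price based protocol assigns each agent a rate $F_i(x)$, a Borel function of $x_i$ and $w_i(x)$.

**Definition 2** (Truncated Protocol [7]). The protocol is *truncated* if, for every $i$:

1. $F_i(x)$ has the same sign (positive, zero or negative) as $1-w_i(x)$, or equivalently as $B_i(x)-x_i$.
2. (Monotonicity) $F_i(x)$ is non-increasing in $x_k$ for each $k\ne i$.

A *trajectory* is a locally absolutely continuous path $x:[0,\infty)\to\mathbb R^n_+$ that starts in $X$ and satisfies $\dot x_i=F_i(x)$ at almost every time at which $w_i(x)\neq1$. This includes every ordinary solution starting in $[0,c_{\max}]^n$. It also allows sliding along the surface $w_i=1$, where the rate may be discontinuous.

### 2.3 Convergence time analysis

**Definition 3.** Let $t_{\max}$ be the supremum, over agents $i$ and states $x\in X$, of the time that $i$ takes to move from $x_i$ to $B_i(x)$ while the others are frozen at $x_{-i}$.

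This is the definition of [7] with the range of states made explicit. Utilities there start in $[0,c_{\max}]$, but the proof also applies $t_{\max}$ to states met later in the run. The box $X$ is the smallest one that contains $[0,c_{\max}]^n$ and that an agent moving alone never leaves. For bandwidth allocation, where $a_{ij}\in\{0,1\}$, it equals $[0,c_{\max}]^n$.

**Lemma 4** (Comparison). *Suppose a trajectory of a truncated protocol satisfies $x(t)\le v$ for all $t\ge t_0$, and let $b\le B_i(v)$. Suppose that agent $i$, started at $x_i(t_0)$ with the others frozen at $v_{-i}$, needs time $\tau<\infty$ to have utility at least $b$. Then $x_i(t)\ge b$ for all $t\ge t_0+\tau$. The same holds with all inequalities between utilities reversed.*

*Proof.* Put $g(r)=F_i(r,v_{-i})$, which is positive for $r<b$. Whenever $t\ge t_0$ and $x_i(t)<b$, we have $w_i(x(t))<1$. So monotonicity gives $\dot x_i\ge g(x_i)>0$ at almost all such times. Consequently, if $x_i(t_1)<b$ for some $t_1\ge t_0$, then $x_i$ is below $b$ and increasing throughout $[t_0,t_1]$, and
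$$t_1-t_0\le\int_{t_0}^{t_1}\frac{\dot x_i\,dt}{g(x_i)}=\int_{x_i(t_0)}^{x_i(t_1)}\frac{dr}{g(r)}<\int_{x_i(t_0)}^{b}\frac{dr}{g(r)}=\tau .$$
The reversed statement is proved in the same way. □

**Theorem 5.** *Consider a truncated protocol with $t_{\max}<\infty$.*

1. *Every trajectory converges to the unique equilibrium $f$, which does not depend on the protocol.*
2. *The allocation $f$ is $(4\ln\rho+2)$-fair.*
3. *Every trajectory satisfies $x(t)=f$ for all $t\ge2nt_{\max}$.*

*Proof.* We claim that $x(t)\in X_k$ for all $t\ge kt_{\max}$. For $k=0$, use the reversed form of Lemma 4 with the bound $x(t)\ge0$, $b=M_i$ and $\tau=0$. Suppose the claim holds for $k$. By Lemma 4, after a further time $t_{\max}$ the bound $x\le v^k$ gives $x\ge B(v^k)$, and the bound $x\ge u^k$ gives $x\le B(u^k)$. This is the claim for $k+1$.

Parts 1 and 3 now follow from Lemma 2, and part 2 from Theorem 3. □

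**Remark** (Infinite $t_{\max}$). Part 2 does not involve $t_{\max}$. Part 1 needs only that an agent moving alone, from any state in $X$, tends to its stable point. For $n=1$ this condition is part 1 itself.

To see that it suffices, suppose $\limsup x(t)\le v^k$, and let $0\le b<B_i(v^k)$. Since $w_i$ is continuous, the vector $v$ with coordinates $v_h=\min\{v^k_h+\varepsilon,M_h\}$ satisfies $b<B_i(v)$ for small $\varepsilon>0$. Eventually $x(t)\le v$, so Lemma 4 gives $x_i(t)\ge b$ eventually. Thus $\liminf x(t)\ge u^{k+1}$. Symmetrically, $\liminf x(t)\ge u^k$ implies $\limsup x(t)\le v^{k+1}$. By induction all limit points lie in $X_{2n}=\{f\}$.

## 3 The Primal Protocol

The multiplicative increase, multiplicative decrease protocol with rate $\gamma>0$ is
$$F_i(x)=\gamma\,\operatorname{sgn}(1-w_i(x))\,\max\{x_i,\tfrac1{2n}\}.$$
Stable points are at least $\frac1{2n}$, so this agrees with the primal protocol of [7] wherever $w_i\ne1$.

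**Corollary 6.** *Every trajectory of the primal protocol reaches $f$ in time $O(\gamma^{-1}n\log\rho)$.*

*Proof.* The protocol is truncated because $w_i$ is non-decreasing. Since $M_i\le\rho^2$,
$$t_{\max}\le\int_0^{\rho^2}\frac{dr}{\gamma\max\{r,1/(2n)\}}=\frac{1+\ln(2n\rho^2)}{\gamma}.$$
Apply Theorem 5. □

## Open Problems

The proof leaves two questions unanswered.

1. Lemma 2 fixes only one agent every two steps. Does the primal protocol reach an $O(\log\rho)$-fair allocation much earlier than it reaches $f$?
2. Goel and Nazerzadeh ask about general concave individual utilities. Does the supergradient argument extend to them?

## References

[1] S. Banerjee, R. N. Deo-Campo Vuong, and R. Kleinberg. Majorization minimax optimality: a new analysis paradigm for online resource allocation. arXiv:2612.04735, 2026.

[2] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. *Proceedings of STOC*, 2019. arXiv:1811.05022.

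[3] S. Cho and A. Goel. Pricing for fairness: distributed resource allocation for multiple objectives. *Proceedings of STOC*, pages 197–204, 2006.

[4] E. Friedman. Strategic properties of heterogeneous serial cost sharing. *Mathematical Social Sciences*, 44:145–154, 2002.

[5] E. Friedman and H. Moulin. Three methods to share joint costs or surplus. *Journal of Economic Theory*, 87:275–312, 1999.

[6] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44(4):301–323, 2006.

[7] A. Goel and H. Nazerzadeh. Price based protocols for fair resource allocation: convergence time analysis and extension to Leontief utilities. Full version of a paper in *Proceedings of SODA*, 2008.

[8] G. H. Hardy, J. E. Littlewood, and G. Pólya. Some simple inequalities satisfied by convex functions. *Messenger of Mathematics*, 58:145–152, 1929.

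[9] A. W. Marshall and I. Olkin. *Inequalities: Theory of Majorization and Its Applications.* Academic Press, 1979.

[10] P. Milgrom and J. Roberts. Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica*, 58(6):1255–1277, 1990.

[11] H. Moulin and S. Shenker. Serial cost sharing. *Econometrica*, 60(5):1009–1037, 1992.

## A Majorization

Write $H_s(x)=\sum_i\min\{x_i,s\}$.

**Lemma 7.** *Let $x,y\in\mathbb R^n_+$, with all $x_i>0$. If $H_s(y)\le H_s(x)$ for all $s\ge0$, then $U(y)\le U(x)$ for every canonical $U$.*

*Proof.* Let $g$ be a supergradient of $U$ at $x$. It is non-negative because $U$ is non-decreasing. By symmetry we may permute $x$ and $g$ together, and $y$ separately, so that $g_1\ge\dots\ge g_n$ and $y_1\le\dots\le y_n$. Taking $s=y_k$ gives
$$\sum_{i\le k}y_i=H_s(y)-(n-k)s\le H_s(x)-(n-k)s\le\sum_{i\le k}x_i .$$
Hence, with $g_{n+1}=0$,
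$$U(y)-U(x)\le g\cdot(y-x)=\sum_{k=1}^n(g_k-g_{k+1})\sum_{i\le k}(y_i-x_i)\le0. \qquad\square$$

## B Proof of Theorem 3

By Lemma 1, $f$ is feasible and positive. Put $\alpha=L+2$, and write an arbitrary feasible allocation as $\alpha y$. Concavity and $U(0)=0$ give $U(\alpha y)\le\alpha U(y)$. So by Lemma 7 it suffices to prove
$$H_s(y)\le H_s(f)\qquad\text{for all } s\ge0. \tag{1}$$
If $s\le\min_if_i$, the right side is $ns$ and (1) is clear. Assume $s>\min_if_i$, and set
$$z=f\wedge s,\qquad q_i=w_i(z).$$
If $f_i\le s$, then $q_i=w_i(f)=1$. Otherwise $z_i=s$ and $0\le q_i\le w_i(f)=1$. In both cases
$$\min\{y_i,s\}-z_i\le q_i(y_i-z_i). \tag{2}$$
Summing (2) over $i$ reduces (1) to
$$q\cdot y\le q\cdot z. \tag{3}$$

Let $D(x)=\sum_jc_jl_j(x)$. Since $q_i\le p_i(z)$ and $\alpha y$ is feasible,
$$\alpha\,q\cdot y\le\sum_jl_j(z)\sum_ia_{ij}\,\alpha y_i\le D(z). \tag{4}$$
Next, $\partial D/\partial x_i=Lp_i$. Along the path $r\mapsto z\wedge r$, coordinate $i$ moves at unit speed until $r=z_i$ and then stops. Therefore
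$$D(z)-D(0)=L\sum_i\int_0^{z_i}p_i(z\wedge r)\,dr\le L\,q\cdot z. \tag{5}$$
Finally, some agent has $f_i<s$, and for this agent $q_iz_i=f_i\ge\frac1{2n}$ by Lemma 1. Thus
$$D(0)\le\frac{mc_{\max}}{\rho^3}\le\frac1n\le2\,q\cdot z. \tag{6}$$
Combining (4), (5) and (6) gives $\alpha\,q\cdot y\le(L+2)\,q\cdot z$, which is (3). □
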